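# The critical norm for implicit schemes and all-at-once systems from the tempered fractional diffusion equation with discontinuous coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two implicit Euler–Grünwald schemes for the one-dimensional nonlinear tempered fractional diffusion equation of order $\alpha\in(1,2)$ are studied. The coefficients $d_\pm(x)\ge0$ have no regularity, and their sum lies between two positive constants. Firstly, an explicit exponent $p_*$ is found, which depends only on $\alpha$ and on the permitted range of the ratio $d_+/d_-$. The schemes are $\ell^p$-stable for all such coefficients if and only if $p>p_*$. For $p\le p_*$, the exact worst-case growth is obtained, both for the schemes and for the inverse of the all-at-once Jacobian matrix. It is attained by coefficients with one jump. In particular, $\ell^2$-stability holds if $d_+\ge d_-$ or $\alpha>3/2$, and can fail for every $\alpha\le3/2$ without the ordering. Secondly, when $p_*<2$, the equation with measurable coefficients is shown to be well posed in $L^2$. Both schemes then converge without any smoothness assumption on the solution.

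**Keywords:** Tempered fractional diffusion equation; Discontinuous coefficients; Stability; All-at-once system; Toeplitz-like matrix

## 1. Introduction

This paper concerns difference schemes for the problem

$$
\begin{cases}
u_t=d_+(x)\mathbf D_+u+d_-(x)\mathbf D_-u+f(u,x,t), & x\in\Omega,\ 0<t\le T,\\
u=0\ \text{ outside }\Omega,\qquad u(\cdot,0)=u_0 .
\end{cases}\tag{1.1}
$$

Here $\Omega$ is an interval, normalized to $(-\frac12,\frac12)$. The source $f$ is continuous on $\mathbb R\times\bar\Omega\times[0,T]$ and Lipschitz in $u$ with constant $L$. The left and right tempered derivatives $\mathbf D_\pm$ have the Fourier symbols

$$(\lambda\pm i\xi)^\alpha-\lambda^\alpha\mp i\alpha\lambda^{\alpha-1}\xi,\qquad 1<\alpha<2,\quad\lambda\ge0 .$$

Zhao, Zhu, Gu, Zhao and Jian [1] introduced two implicit schemes for (1.1) and an associated all-at-once system. They allowed discontinuous coefficients, but required $d_+\ge d_-$. Under this ordering they proved stability in the maximum norm, and convergence if the solution is smooth. Their Newton and Krylov iterations, however, are monitored in the Euclidean norm. This suggests a question: *in which norms are these schemes stable when the coefficients are discontinuous, and does the ordering matter?*

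For $\lambda=0$, stability by diagonal dominance goes back to Meerschaert and Tadjeran [2]. The $\ell^2$ results known to us rest on energy estimates and were developed mainly for higher order schemes. Tian et al. [3] treated constant coefficients. Lin et al. treated the cases $d_+=d_-$ [4] and $d_-=0$ [5], in which the ratio of the coefficients is constant. The closest result is due to Vong and Lyu [6]. They allowed a variable ratio $d_-/d_+$ that is convex or concave, with oscillation at most $(1+\kappa)|\cos(\pi\alpha/2)|/\sqrt2$, where $\kappa$ is its minimum or maximum, respectively. This excludes interior jumps. Recent spectral analyses of all-at-once matrices, such as [7], concern one-sided operators.

To describe the answer, fix $0<d_*\le d^*$ and $-1\le\beta_1<\beta_2\le1$. Coefficients are called *admissible* if

$$d_*\le d_++d_-\le d^*,\qquad \beta_1\le\beta:=\frac{d_+-d_-}{d_++d_-}\le\beta_2 .$$

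Put

$$\omega=\frac{\pi(2-\alpha)}2,\quad \theta_k=\arctan(\beta_k\tan\omega),\quad \delta=\frac{\theta_2-\theta_1}{\pi}\in(0,2-\alpha],\quad p_*=\frac1{1-\delta},$$

$$
\kappa_p(N)=\begin{cases}1,&p_*<p\le\infty,\\ (\log 2N)^{\delta},&p=p_*,\\ N^{1/p-1/p_*},&1\le p<p_* .\end{cases}
$$

Take $N$ space steps and $M$ time steps of length $\tau$, with $\tau L\le\frac12$. Let $A$ be the matrix of one implicit step and $J$ the all-at-once Jacobian matrix. We prove that, for large $N$ and uniformly in $M$,

$$\sup_{d_\pm}\ \max_{1\le j\le M}\|A^{-j}\|_p\asymp\kappa_p(N),\qquad \sup_{d_\pm}\|J^{-1}\|_p\asymp M\kappa_p(N),\tag{1.2}$$

where the suprema run over admissible coefficients. Thus $\ell^2$-stability holds for the whole class exactly when $\delta<\frac12$, that is, when

$$1+\beta_1\beta_2\tan^2\frac{\pi\alpha}2>0.\tag{1.3}$$

Without any restriction on $\beta$ one has $p_*=1/(\alpha-1)$, and (1.3) means $\alpha>3/2$. Under the ordering $d_+\ge d_-$ one has $p_*=2/\alpha<2$. So the ordering is unnecessary in the maximum norm, where it was used, but it secures Euclidean stability for every $\alpha$. Under (1.3) we also prove well-posedness and convergence in $L^2$ for measurable coefficients.

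The main step turns the discrete Green function, up to a more integrable error, into an analytic function with values in a sector of opening $\pi\delta$. Several ideas are borrowed. Higher integrability of Green functions of second order nondivergence operators is due to Fabes and Stroock [8], and the optimal planar exponent to Astala, Iwaniec and Martin [9]. The gain of integrability from a cone constraint is studied in [10]. Escauriaza [11] bounded heat kernels by adjoint solutions. We obtain such a bound from a weighted Nash inequality, in the manner of [12].

Section 2 recalls the schemes and establishes their monotonicity. The upper and lower bounds in (1.2) are proved in Sections 3 and 4. Convergence is treated in Section 5. Two examples and some final comments occupy Sections 6 and 7.

## 2. The schemes and their basic properties

### 2.1. Two implicit schemes and the all-at-once system

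Let $h=1/N$, $\tau=T/M$, $x_i=-\frac12+ih$ and $t_j=j\tau$. With $\tilde g_k=(-1)^k\binom\alpha k$, set

$$g^{(\alpha)}_1=\tilde g_1-e^{h\lambda}(1-e^{-h\lambda})^\alpha,\qquad g^{(\alpha)}_k=\tilde g_ke^{-(k-1)h\lambda}\quad(k\ne1).$$

Write $\nabla u(x)=(u(x)-u(x-h))/h$, and define

$$\mathcal G_\pm u(x)=h^{-\alpha}\sum_{k\ge0}g_k^{(\alpha)}u\big(x\mp(k-1)h\big)\mp\alpha\lambda^{\alpha-1}\nabla u(x),\qquad \mathcal Q=d_+\mathcal G_++d_-\mathcal G_- .$$

The operator $\mathcal Q$ acts on the whole lattice $\{x_i:i\in\mathbb Z\}$, with the coefficients extended in any admissible way. Its section on $x_1,\dots,x_{N-1}$ is denoted by $Q$, and $A=I-\tau Q$. The nonlinear and linearized schemes of [1] are

$$A\mathbf u^j=\mathbf u^{j-1}+\tau\mathbf f^{\,j},\tag{2.1}$$

$$A\mathbf u^j=\mathbf u^{j-1}+\tau\mathbf f^{\,j-1},\tag{2.2}$$

where $\mathbf f^{\,j}=(f(u_i^j,x_i,t_j))_i$. Stacking the $M$ equations (2.1) gives the all-at-once system. When $f$ is differentiable in $u$, its Jacobian matrix has the form

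$$J=\mathcal A-\tau\,\mathrm{diag}(Z_1,\dots,Z_M),\qquad \mathcal A=\mathrm{blktridiag}(-I,A,0),\tag{2.3}$$

with diagonal matrices $Z_j$ whose entries lie in $[-L,L]$. Below, $J$ denotes any matrix of this form.

We use $\langle u,v\rangle=h\sum uv$, $\|u\|_p^p=h\sum|u|^p$ and $|S|=h\,\#S$. Put $e_x=h^{-1}1_{\{x\}}$. Matrix inequalities are entrywise, and a superscript $0$ on an operator means $\lambda=0$. Constants $C,c>0$ depend only on $\alpha,\beta_1,\beta_2,d_*,d^*,p$ and an upper bound for $\lambda$. From Section 4 on they may also depend on $T$ and $L$.

For $h\le r\le1$, the substitution $x=rx'$ turns $r^\alpha\mathcal Q$ into an operator of the same class, with mesh size $h/r$ and tempering parameter $\lambda r\le\lambda$. We call this *scaling*. The lattice may also be translated freely.

### 2.2. Monotonicity without the ordering

**Lemma 2.1.** *Let $h\le1$. Then $\mathcal G_\pm u(x)=\sum_{z\in h\mathbb Z\setminus\{0\}}\nu_\pm(z)(u(x+z)-u(x))$, where*

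$$0\le\nu_\pm(z)\le Ch|z|^{-1-\alpha},\qquad \nu_\pm(z)\ge ch|z|^{-1-\alpha}\quad\text{if }0<\mp z\le2,$$

$$\sum z\,\nu^0_\pm(z)=0,\qquad \sum|z|\,|\nu_\pm(z)-\nu^0_\pm(z)|\le C .$$

**Proof.** The binomial series gives $\sum g_k^{(\alpha)}=0$ and $\sum(k-1)\tilde g_k=0$. Moreover $\tilde g_0=1$, $\tilde g_k\asymp k^{-1-\alpha}$ for $k\ge2$, and

$$\nu_\pm(z)=e^{\pm\lambda z}\nu_\pm^0(z)\pm\alpha\lambda^{\alpha-1}h^{-1}1_{\{z=-h\}} .$$

The only sign in doubt is that of $\nu_-(-h)=h^{-\alpha}(e^{s}-\alpha s^{\alpha-1})$, where $s=\lambda h$. It is positive, because

$$s^{\alpha-1}e^{-s}\le\Big(\frac{\alpha-1}e\Big)^{\alpha-1}<e^{1-\alpha}<\frac1\alpha .$$

The last bound follows from $|e^{\pm\lambda z}-1|\le C\min(1,|z|)$ on the support of $\nu_\pm^0$. $\square$

We record three consequences.

First, $\mathcal Q$ has nonnegative off-diagonal entries and zero row sums. Add a multiple of $I$ to make it nonnegative and expand the exponential. This shows that $P_t=e^{t\mathcal Q}$ is stochastic, that $0\le e^{tQ}\le P_t$, and that

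$$\phi\ge0,\quad \mathcal Q\phi\le\sigma\phi\quad\Longrightarrow\quad P_t\phi\le e^{\sigma t}\phi .\tag{2.4}$$

In particular $\|A^{-1}\|_\infty\le1$. The usual *maximum principle* holds as well: if $\sigma>0$, $v$ is bounded above, $v\le0$ on a set $S$, and $(\sigma-\mathcal Q)v\le0$ off $S$, then $v\le0$.

Second, telescoping $u(x+z)-u(x)$ gives

$$\mathcal G_\pm-\mathcal G_\pm^0=\nabla\mathcal M_\pm,\tag{2.5}$$

where $\mathcal M_\pm$ is a convolution whose coefficients have absolute sum at most $C$. The transposes have the same form.

Third, Taylor's formula gives

$$|\mathcal G_\pm\phi(x)|\le C\sup_{|z|\le1}(|\phi'|+|\phi''|)(x+z)+Ch\sum_{|z|>1}\frac{|\phi(x+z)-\phi(x)|}{|z|^{1+\alpha}} .\tag{2.6}$$

We shall also use the symbols. For $0<t=h\xi\le\pi$, the operator $\mathcal G_\pm^0$ multiplies $e^{i\xi x}$ by

$$h^{-\alpha}e^{\pm it}(1-e^{\mp it})^\alpha=-h^{-\alpha}\big(2\sin\tfrac t2\big)^\alpha e^{\mp i\omega(1-t/\pi)} .\tag{2.7}$$

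## 3. Stability of (2.1) and (2.2)

### 3.1. Integrability of the Green function

On $\mathbb T=\mathbb R/\mathbb Z$, identified with the unit circle, write $[V]=\sup_{s>0}s\,|\{|V|>s\}|^\delta$. This is the weak $L^{1/\delta}$ quasinorm. We need the following form of Kolmogorov's theorem on conjugate functions [13]. If $\Psi$ is analytic in the disc, continuous on its closure, and $\operatorname{Re}\Psi\ge0$, then $|\{x\in\mathbb T:|\Psi|>s\}|\le C|\Psi(0)|/s$.

**Lemma 3.1.** *Let $V$ be a trigonometric polynomial with values in a closed sector $\Sigma$ with vertex $0$ and opening $\pi\delta$. Let $E=\sum_{l\ge1}\hat V(l)e^{2\pi ilx}$ and $1/\delta<q<\infty$. Then*

$$[V]\le C_q\big(\|V\|_{L^1}+\|E\|_{L^q}\big).$$

**Proof.** Conjugate and rotate both $V$ and $E$. We may then assume that $\Sigma=\{|\arg z|\le\pi\delta/2\}$ and that $V-E$ is an analytic polynomial.

For $\varepsilon>0$, let $H$ be analytic in the disc, with $H(0)$ real and $\operatorname{Re}H=(|E|^2+\varepsilon^2)^{q/2}$ on $\mathbb T$. The function $\Phi=H^{1/q}$ satisfies $|\arg\Phi|\le\pi/(2q)$, and $|\Phi|>|E|$ on $\mathbb T$. Its distance from $\partial\Sigma$ is at least $|\Phi|/C_0$, where $1/C_0=\sin\frac\pi2(\delta-\frac1q)$. Hence $C_0\Phi-E$ lies in the interior of $\Sigma$.

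The analytic function $F=V-E+C_0\Phi$ therefore maps $\mathbb T$ into the interior of $\Sigma$. By convexity it maps the whole disc there. On $\mathbb T$ we have $|F|\ge\operatorname{Re}V\ge c|V|$. Kolmogorov's theorem, applied to $F^{1/\delta}$, gives $[V]\le C|F(0)|$. Finally,

$$|F(0)|\le\|V-E\|_{L^1}+C_0\big\|(|E|^2+\varepsilon^2)^{1/2}\big\|_{L^q},$$

and we let $\varepsilon\to0$. $\square$

**Lemma 3.2.** *Let $1/h$ be an integer and $0\le w\in\ell^1$. Then, for every finite set $S$,*

$$\langle w,1_S\rangle\le C|S|^{1-\delta}\big(\|w\|_1+\|\mathcal Q^Tw\|_1\big).$$

**Proof.** Normalize the bracket to $1$. Admissibility means that

$$(d_+,d_-)=\sum_{k=1}^2c_k(x)\Big(\frac{1+\beta_k}2,\frac{1-\beta_k}2\Big),\qquad c_k\ge0,\quad c_1+c_2=d_++d_- .$$

Let $m_k(x)=\sum_{l\in\mathbb Z}(c_kw)(x+l)$ and $m=m_1+m_2$. We regard these also as step functions on $\mathbb T$. It suffices to prove $[m]\le C$, since the integral of $m$ over a set of measure at most $|S|$ is at most $C[m]|S|^{1-\delta}$.

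Choose $1<q_1<1/\delta<q_2<\infty$ with $1/q_1-1/q_2<\alpha-1$. Put $\mathcal H_k=\frac{1+\beta_k}2\mathcal G^0_++\frac{1-\beta_k}2\mathcal G_-^0$. Periodizing $\mathcal Q^Tw$ and using (2.5), we get

$$\mathcal H_1^Tm_1+\mathcal H_2^Tm_2=b_0+\nabla b_1,\qquad \|b_0\|_{L^1}\le1,\quad\|b_1\|_{L^{q_1}}\le C\|m\|_{L^{q_1}} .\tag{3.1}$$

By (2.7), the symbol of $\mathcal H_k^T$ for $0<h\xi\le\pi$ is $-\xi^\alpha a_k(h\xi)$, where

$$a_k(t)=\Big(\frac{2\sin(t/2)}t\Big)^\alpha\Big(\cos\omega\big(1-\tfrac t\pi\big)+i\beta_k\sin\omega\big(1-\tfrac t\pi\big)\Big).$$

This function is smooth on $[0,\pi]$, and $\arg a_k(0)=\theta_k$.

We now remove the dependence of $a_k$ on $t$ by means of *positive* kernels, so that no angle is lost. Fix a smooth real $\chi$ on $[0,\infty)$, supported in $[0,\pi)$, with $\chi(0)=1$. For $\mu\ge1$ let $\psi(t)=e^{-\mu t}\chi(t)$ and

$$K_k(x)=\frac1\pi\operatorname{Re}\int_0^\infty e^{ixt}\psi(t)\frac{a_k(t)}{a_k(0)}\,dt .$$

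Two integrations by parts give

$$K_k(x)=\frac{\mu+O(1)}{\pi(\mu^2+x^2)},$$

uniformly in $x$ and $\mu$. Fix $\mu$ so large that both kernels are positive, and define

$$V(x)=\sum_{k=1}^2a_k(0)\sum_yK_k\Big(\frac{x-y}h\Big)m_k(y),\qquad x\in\mathbb R .$$

Then $V$ is a trigonometric polynomial with values in $\{\theta_1\le\arg z\le\theta_2\}$. It satisfies $|V|\ge cm$ and $\|V\|_{L^1}\le C$.

For a periodic lattice function $b$, write $\hat b(l)=h\sum_{y\in[0,1)}b(y)e^{-2\pi ily}$. By (3.1), for $l\ge1$,

$$\hat V(l)=-(2\pi l)^{-\alpha}\psi(2\pi lh)\Big(\hat b_0(l)+\frac{1-e^{-2\pi ilh}}h\,\hat b_1(l)\Big).$$

Let $E$ be as in Lemma 3.1. The contribution of $b_0$ to $E$ is bounded, since $\alpha>1$. The contribution of $b_1$ is $-h\sum_{y\in[0,1)}\Lambda(x-y)b_1(y)$, where

$$\Lambda(x)=\sum_{l\ge1}(2\pi l)^{1-\alpha}\psi_1(2\pi lh)e^{2\pi ilx},\qquad\psi_1(t)=\psi(t)\frac{1-e^{-it}}t .$$

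For $|x|\le\frac12$, bound the terms with $l\le(h+|x|)^{-1}$ in modulus and sum the others by parts. This gives $|\Lambda(x)|\le C(h+|x|)^{\alpha-2}$. The contribution of $b_1$ is therefore dominated by $C|x|^{\alpha-2}*|b_1|$ on $\mathbb T$. Young's inequality yields $\|E\|_{L^{q_2}}\le C(1+\|m\|_{L^{q_1}})$.

Lemma 3.1 and interpolation between $L^1$ and weak $L^{1/\delta}$ now give

$$[m]\le C(1+\|m\|_{L^{q_1}})\le C(1+[m]^\vartheta)$$

for some $\vartheta<1$. Since $[m]$ is finite, $[m]\le C$. $\square$

Let $\eta(x)=(1+x^2)^{-(1+\alpha)/4}$. Note that $1<\frac{1+\alpha}2<\alpha$, that $\eta(x)\eta(z)\le C\eta(x+z)$, and that $\eta^2*\eta^2\le C\eta^2$. Hence (2.6) provides a constant $\sigma\ge1$ such that

$$\mathcal Q\phi\le\sigma\phi\quad\text{for every translate }\phi\text{ of }\eta^{-1}\text{ or }\eta^2 .\tag{3.2}$$

Put $R=(\sigma-\mathcal Q)^{-1}=\int_0^\infty e^{-\sigma t}P_t\,dt$. A *block* is a set of consecutive lattice points.

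**Lemma 3.3.** *Let $1/h$ be an integer.*

*(i) If $S\subset[y,y+1]$, then $R1_S\le C|S|^{1-\delta}\eta^2(\cdot-y)$.*

*(ii) There is a constant $\varepsilon\in(0,1)$ with the following property. If $B$ is a block with $|B|=r\le1$, and $S\subset B$ satisfies $|B\setminus S|\le\varepsilon r$, then $\langle1_B,R1_S\rangle\ge cr^{1+\alpha}$.*

**Proof.** (i) The function $w=R^Te_x\ge0$ satisfies $\|w\|_1=1/\sigma$ and $\mathcal Q^Tw=\sigma w-e_x$. Lemma 3.2 gives $R1_S(x)=\langle w,1_S\rangle\le C|S|^{1-\delta}$. This proves the claim on $S$. Off $S$ it follows from (3.2) and the maximum principle.

(ii) First let $r=1$. Take a fixed smooth bump $0\le\zeta\le1$ centred at the midpoint of $B$. Let it equal $1$ within distance $\frac14$ and vanish beyond distance $\frac12$. By (2.6), $P_t1_B\ge P_t\zeta\ge\zeta-Ct$. Thus $\langle1_B,R1_B\rangle\ge c$. By (i), $\langle1_B,R1_{B\setminus S}\rangle\le C\varepsilon^{1-\delta}$, so a small $\varepsilon$ works. The general case follows by scaling, because $R\ge(\sigma r^{-\alpha}-\mathcal Q)^{-1}$. $\square$

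### 3.2. From the resolvent to the evolution

A bound for one resolvent does not control its powers. The next lemma transfers the estimate to $P_t$ without loss in the exponent.

**Lemma 3.4.** *Let $1/h$ be an integer, $1\le t\le4$ and $S\subset[y,y+1]$. Then*

$$P_t1_S(x)\le C|S|^{1-\delta}\eta(x-y).$$

**Proof.** Translate so that $x=0$. Define the positive summable weights $w=R^T\eta^2$ and $v=R^T\eta$. For bounded $u$ put

$$\|u\|_w^2=\langle w,u^2\rangle,\qquad \mathcal E(u)=h\sum_{x\ne x'}w(x)\mathcal Q(x,x')\big(u(x')-u(x)\big)^2 .$$

Expanding the square and using $\mathcal Q^Tw\le\sigma w$ gives

$$2\langle wu,\mathcal Qu\rangle\le\sigma\|u\|_w^2-\mathcal E(u).\tag{3.3}$$

*Step 1.* We claim that for $\rho\in\{v,\,w/\eta\}$ and $0<r\le1$,

$$\|u\|_w^2\le Cr^\alpha\mathcal E(u)+Cr^{-2-2\alpha}\langle\rho,|u|\rangle^2 .\tag{3.4}$$

Suppose first that $r$ is a multiple of $h$. Partition the lattice into blocks $B$ with $|B|=r$. On $B$ and its two neighbours, $\eta$ is comparable to a number $\eta_B$. Lemma 3.3(i) gives

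$$\langle w,1_B\rangle=\langle\eta^2,R1_B\rangle\le C\eta_B^2 .$$

Let $s_B$ be the least number such that $|\{x\in B:|u|\le s_B\}|>\varepsilon r$. The set $S_B=\{x\in B:|u|\ge s_B\}$ satisfies $|B\setminus S_B|\le\varepsilon r$. For either choice of $\rho$, Lemma 3.3(ii) gives $\langle\rho,1_{S_B}\rangle\ge c\eta_Br^{1+\alpha}$. Consequently

$$\sum_B\eta_B^2s_B^2\le Cr^{-2-2\alpha}\sum_B\langle\rho,|u|1_B\rangle^2\le Cr^{-2-2\alpha}\langle\rho,|u|\rangle^2 .\tag{3.5}$$

At each $x\in B$, one of $d_\pm(x)$ is at least $d_*/2$. By Lemma 2.1, one of the two neighbouring blocks $B'$ satisfies $\mathcal Q(x,x')\ge chr^{-1-\alpha}$ for all $x'\in B'$. More than $\varepsilon r/h$ points $x'\in B'$ have $|u(x')|\le s_{B'}$. Averaging over them gives

$$u(x)^2\le Cr^\alpha\sum_{x'\ne x}\mathcal Q(x,x')\big(u(x')-u(x)\big)^2+2s_{B'}^2 .$$

Multiply by $hw(x)$, sum over $x$, and use (3.5). This proves (3.4), and rounding extends it to all $r\in[h,1]$.

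For one-point blocks $s_B=|u|$, so (3.5) gives $\|u\|_w^2\le Ch^{-2-2\alpha}\langle\rho,|u|\rangle^2$. This covers $r<h$.

*Step 2.* Let $P_t^*=w^{-1}P_t^Tw$ be the adjoint of $P_t$ for the weight $w$. Its generator has nonnegative off-diagonal entries, a bounded diagonal and row sums at most $\sigma$. It is therefore bounded on $\ell^\infty$. For finitely supported $g\ge0$,

$$\langle v,P_tg\rangle\le e^{\sigma t}\langle v,g\rangle,\qquad \langle w/\eta,P_t^*g\rangle=\langle P_t\eta^{-1},wg\rangle\le e^{\sigma t}\langle w/\eta,g\rangle .$$

The first inequality follows from $RP_t\le e^{\sigma t}R$, and the second from (2.4) and (3.2).

Let $(u(t),\rho)$ be $(P_tg,v)$ or $(P_t^*g,w/\eta)$, normalized by $\langle\rho,g\rangle=1$. By (3.3), $Y(t)=e^{-\sigma t}\|u(t)\|_w^2$ satisfies $Y'\le-e^{-\sigma t}\mathcal E(u)$. Hence (3.4) gives

$$Y\le-C_1r^\alpha Y'+C_1r^{-2-2\alpha},\qquad 0\le t\le2,\quad0<r\le1 .$$

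While $Y\ge2C_1$, choose $r$ so that the last term equals $Y/2$. Then $Y'\le-cY^{1+\alpha/(2+2\alpha)}$. Since $Y$ is nonincreasing, $Y\le C$ on $[\frac12,2]$, whatever the value of $Y(0)$.

*Step 3.* Apply Step 2 to $1_S$ and to $e_0/w$. The Cauchy–Schwarz inequality gives

$$P_t1_S(0)\le\|P_{t/2}1_S\|_w\,\|P_{t/2}^*(e_0/w)\|_w\le C\langle v,1_S\rangle=C\langle\eta,R1_S\rangle .$$

By Lemma 3.3(i), the right side is at most $C|S|^{1-\delta}\eta(y)$. $\square$

### 3.3. The stability estimates

**Theorem 3.1.** *For admissible coefficients, $1\le p\le\infty$, and all $N\ge2$, $\tau>0$, $j\ge1$ and $t\ge0$,*

$$\|e^{tQ}\|_p\le C\kappa_p(N),\qquad\|A^{-j}\|_p\le C\kappa_p(N).$$

*If $p>p_*$, then in addition*

$$\|e^{tQ}g\|_\infty\le C\min(t,1)^{-1/(\alpha p)}\|g\|_p,\qquad t>0 .\tag{3.6}$$

**Proof.** Let $h^\alpha\le t\le1$, $n=\lfloor t^{1/\alpha}/h\rfloor\le N$ and $r=nh$. After scaling by $r$, the mesh size is $1/n$ and the time lies in $[1,4]$.

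Fix $x$ and an integer $k$. By Lemma 3.4, the $i$-th largest of the $n$ entries $P_t(x,y)$ with $y\in[k,k+1)$ is at most $Cn^{-1}(n/i)^\delta\eta(x-k)$. With $1/p+1/q=1$,

$$\Big(\frac1n\sum_{i=1}^n(n/i)^{\delta q}\Big)^{1/q}\le C\kappa_p(n),$$

where the left side is a maximum if $q=\infty$. Hölder's inequality gives

$$|P_tg(x)|\le C\kappa_p(n)\sum_k\eta(x-k)\,\|g1_{[k,k+1)}\|_p .$$

Since $\eta$ is summable, Young's inequality applies. Returning to the original variables, we obtain

$$\|P_tg\|_p+t^{1/(\alpha p)}\|P_tg\|_\infty\le C\kappa_p(N)\|g\|_p .$$

The same bound holds for $t\le h^\alpha$, because $\|\mathcal Q\|_p\le Ch^{-\alpha}$ and $\|g\|_\infty\le h^{-1/p}\|g\|_p$. It passes to $e^{tQ}$ by domination. For $t\ge1$, use $\|e^{tQ}g\|_p\le\|e^{tQ}g\|_\infty\le\|e^Qg\|_\infty$.

Finally,

$$(I-\tau Q)^{-j}=\int_0^\infty\frac{s^{j-1}e^{-s}}{(j-1)!}\,e^{s\tau Q}\,ds\tag{3.7}$$

is an average of the matrices $e^{tQ}$. $\square$

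**Corollary 3.1.** *Let the coefficients be admissible and $\tau L\le\frac12$. The difference $E^j$ of two solutions of (2.1), or of (2.2), satisfies*

$$\|E^j\|_p\le Ce^{2LT}\kappa_p(N)\|E^0\|_p,\qquad1\le j\le M.$$

*Moreover, $\|J^{-1}\|_p\le Ce^{2LT}M\kappa_p(N)$.*

**Proof.** Scheme (2.1) is uniquely solvable, by contraction in the maximum norm. If $Z$ is diagonal with entries in $[-L,L]$, then $A-\tau Z$ is a strictly diagonally dominant M-matrix. Therefore

$$0\le(A+\tau LI)^{-1}\le(A-\tau Z)^{-1}\le(A-\tau LI)^{-1}.\tag{3.8}$$

Also $A\pm\tau LI=(1\pm\tau L)(I-\tau_\pm Q)$, where $\tau_\pm=\tau/(1\pm\tau L)$. Theorem 3.1 gives $\|(A-\tau LI)^{-j}\|_p\le Ce^{2LT}\kappa_p(N)$ for $j\le M$.

Now $|E^j|\le(A-\tau LI)^{-j}|E^0|$ for (2.1), and $|E^j|\le(1+\tau L)^jA^{-j}|E^0|$ for (2.2). For $j\ge k$, the block $(j,k)$ of $J^{-1}$ lies between $0$ and $(A-\tau LI)^{-(j-k+1)}$. Summing over the $M$ block diagonals completes the proof. $\square$

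## 4. Sharpness for coefficients with one jump

In this section we take

$$d_++d_-=d_*,\qquad\beta(x)=\beta_2\ \ (x<0),\qquad\beta(x)=\beta_1\ \ (x\ge0).\tag{4.1}$$

The untempered derivatives are

$$D_\pm^\alpha u(x)=\frac1{\Gamma(-\alpha)}\int_0^\infty\big(u(x\mp z)-u(x)\pm zu'(x)\big)\frac{dz}{z^{1+\alpha}} .$$

Their action on powers is classical; see [14] for the use of such powers at a boundary. Let $0<\gamma\le1$, $x_\pm=\max(\pm x,0)$, and $k(x)=\pi^{-1}\Gamma(1+\gamma)\Gamma(\alpha-\gamma)x^{\gamma-\alpha}$. Euler's beta integral and the reflection formula give, for $x>0$,

$$
\begin{aligned}
D_+^\alpha x_+^\gamma&=-k(x)\sin(2\omega+\pi\gamma),&D_-^\alpha x_+^\gamma&=-k(x)\sin\pi\gamma,\\
D_+^\alpha x_-^\gamma&=k(x)\sin2\omega,&D_-^\alpha x_-^\gamma&=0 .
\end{aligned}\tag{4.2}
$$

**Lemma 4.1.** *Fix $0<\gamma\le1$, and let $u=x_+^\gamma$ or $u=x_-^\gamma$. Then*

$$|\mathcal G_\pm^0u(x)-D_\pm^\alpha u(x)|\le Ch|x|^{\gamma-\alpha-1}\qquad\text{for }|x|\ge h .$$

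**Proof.** By homogeneity, assume $|x|=1$ and $h\le1$. Split $u$ into a function in $C_c^\infty$ and a function $\tilde u$ that vanishes near $x$.

The first part has error $O(h)$, since the two symbols differ by at most $Ch|\xi|^{1+\alpha}$. For the second part, use $\tilde g_{j+1}=j^{-1-\alpha}(1+O(1/j))/\Gamma(-\alpha)$. Up to $O(h)$, $\mathcal G^0_\pm\tilde u(x)$ is then a Riemann sum for $z^{-1-\alpha}\tilde u(x\mp z)/\Gamma(-\alpha)$. This function has bounded variation on $(0,\infty)$, so the quadrature error is $O(h)$. $\square$

For the rest of this section, put

$$\gamma=\alpha-1+\delta\in(0,1],\qquad F_s(x)=s(s+|x|)^{\delta-2}.$$

**Lemma 4.2.** *For the coefficients (4.1) there is $\rho_0>0$ with the following property. For $h\le s\le1$ there is an absolutely continuous $\varphi_s$, supported in $[-1,1]$, such that*

$$0\le\varphi_s\le C,\qquad\varphi_s\ge\tfrac34\ \text{on }[-\rho_0,\rho_0],\qquad|\varphi_s'|\le C|x|^{\gamma-1},\qquad-\mathcal Q^0\varphi_s\le CF_s .$$

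**Proof.** Choose $c_\pm\ge0$, not both zero, with

$$c_+\sin(\omega-\theta_2)=c_-\sin(\omega+\theta_1),$$

and let $U=c_+x_+^\gamma+c_-x_-^\gamma$. On $x>0$, the pair $(d_+,d_-)$ is proportional to $(\sin(\omega+\theta_1),\sin(\omega-\theta_1))$. Combine (4.2) with the identity

$$\sin a\sin(b+c)+\sin(b-a)\sin c=\sin b\sin(a+c).$$

It follows that $d_+D_+^\alpha U+d_-D_-^\alpha U$ is a multiple of

$$c_-\sin(\omega+\theta_1)-c_+\sin(\omega+\theta_1+\pi\gamma).$$

This vanishes, because $\omega+\theta_1+\pi\gamma=\pi-(\omega-\theta_2)$. On $x<0$, reflection exchanges $c_+$ with $c_-$ and $\theta_1$ with $-\theta_2$, and leads to the same condition. Lemma 4.1 therefore gives $|\mathcal Q^0U|\le Ch|x|^{\delta-2}$ for $|x|\ge h$.

Let $U_s=(1-\chi(\cdot/s))U$, where $0\le\chi\le1$ is smooth, equals $1$ near $0$, and is supported in $[-1,1]$. For $|x|\ge s$, monotonicity gives $\mathcal Q^0U_s\le\mathcal Q^0U$. For $|x|\le s$, scaling and (2.6) give $|\mathcal Q^0U_s|\le Cs^{\gamma-\alpha}=Cs^{\delta-1}$. Hence $\mathcal Q^0U_s\le CF_s$ everywhere.

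Since $U$ may vanish on a half-line, a correction is needed to obtain compact support. Suppose $c_+>0$; otherwise reflect the following construction. Let $\zeta(x)=e^{\min(x,\ell)}-1$ with $\ell\ge2$. For $|x|\le1$, the quantity $\zeta(x+z)-\zeta(x)-z\zeta'(x)$ is nonnegative for $z\le\ell-1$. It is at least $cz^2$ for $|z|\le1$, and at least $-ez$ for $z>\ell-1$. By Lemma 2.1,

$$\mathcal G^0_\pm\zeta\ge c-C\ell^{1-\alpha}\ge0\quad\text{on }[-1,1]$$

for a large fixed $\ell$. Normalize $c_+=e^\ell$ and set

$$\varphi_s=(1-2U_s+2\zeta)_+ .$$

This function vanishes for $|x|\ge1$. Where it vanishes, $\mathcal Q^0\varphi_s\ge0$. Where it is positive, $\mathcal Q^0\varphi_s\ge-2\mathcal Q^0U_s+2\mathcal Q^0\zeta\ge-CF_s$. The other properties follow from $0\le U_s\le U$ and $|U_s'|\le C|x|^{\gamma-1}$. $\square$

**Theorem 4.1.** *Take the coefficients (4.1), any $\lambda\ge0$ and $1\le p\le\infty$. There are $N_0$ and $c>0$ such that, for $N\ge N_0$ and all $M\ge1$,*

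$$\max_{1\le j\le M}\|A^{-j}\|_p\ge c\kappa_p(N).$$

*If $\tau L\le\frac12$, then every matrix (2.3) also satisfies $\|J^{-1}\|_p\ge cM\kappa_p(N)$.*

**Proof.** Since $1-\gamma<1-\delta$, there is a finite $p_1>p_*$ with $(1-\gamma)p_1<1$. For $h\le s\le r\le\frac14$, put $\phi=\varphi_{s/r}(\cdot/r)$. Lemma 4.2, scaling and (2.5) give

$$-Q\phi\le Cr^{-\gamma}F_s+b,\qquad\|b\|_{p_1}\le C\|\phi'\|_{L^{p_1}}\le Cr^{1/p_1-1},\qquad\|\phi\|_{p_1}\le Cr^{1/p_1}.$$

Let $t_*=(Kr)^\alpha\le1$. From $\phi-e^{t_*Q}\phi=-\int_0^{t_*}e^{tQ}Q\phi\,dt$ and (3.6) we get

$$Cr^{-\gamma}\int_0^{t_*}e^{tQ}F_s\,dt\ge\phi-CK^{-1/p_1}-CK^{\alpha-1/p_1}r^{\alpha-1}.$$

Fix $K$ large, and then $r$ small, so that each subtracted term is at most $\frac14$ and $t_*\le\min(1,T/6)$. Then

$$\int_0^{t_*}e^{tQ}g\,dt\ge c\quad\text{on }[-\rho_0r,\rho_0r]\tag{4.3}$$

for $g=F_s$ with any $s\in[h,r]$, and hence for any average of these functions.

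We can choose such a $g$ with $\|g\|_p\le C/\kappa_p(N)$:

- If $p>p_*$, take $g=F_r$.
- If $p<p_*$, take $g=F_h$. Its norm is at most $Ch^{\delta-1+1/p}$.
- If $p=p_*$, take the mean of $F_s$ over $s=h,2h,4h,\ldots\le r$. Then $g\le C(h+|x|)^{\delta-1}/\log N$, so $\|g\|_{p_*}\le C(\log N)^{-\delta}$.

Apply $J^{-1}$ to $(g,\dots,g)$. By (3.8) and (3.7), block $j$ of the result is at least

$$e^{-LT}\sum_{k=1}^j(I-\tau_+Q)^{-k}g=\frac{e^{-LT}}{\tau_+}\int_0^\infty\Pr\{X_t<j\}\,e^{tQ}g\,dt,$$

where $X_t$ is a Poisson variable with mean $t/\tau_+$.

Note that $\frac23\tau\le\tau_+\le\tau$. For $j\ge M/2$ and $t\le T/6$, Markov's inequality gives $\Pr\{X_t<j\}\ge\frac12$. By (4.3), at least half of the blocks exceed $cM$ on a fixed interval. This proves the bound for $J^{-1}$. The bound for the powers follows by taking $L=0$, since $\|\mathcal A^{-1}\|_p\le\sum_{j=1}^M\|A^{-j}\|_p$. $\square$

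Together with Section 3, this proves (1.2). Let $\Pi$ denote averaging over the cells $[x_i-\frac h2,x_i+\frac h2)$, $1\le i\le N-1$.

**Corollary 4.1.** *Let $p\le p_*$ and $f=0$, and take the coefficients (4.1). For any sequence of meshes with $N\to\infty$, there is $u_0\in L^p(\Omega)$ for which the solutions with $\mathbf u^0=\Pi u_0$ have $\max_j\|\mathbf u^j\|_p$ unbounded.*

**Proof.** Apply the uniform boundedness principle to the operators $A^{-j}\Pi$. $\square$

## 5. Convergence of (2.1) and (2.2) for measurable coefficients

Throughout this section we assume (1.3), that is, $p_*<2$. Mesh functions are identified with step functions on the cells, extended by zero. The coefficients $d_\pm$ are measurable and admissible.

The mesh coefficients may be any admissible values whose step functions converge to $d_\pm$ in measure. Cell averages always qualify. Point values qualify if $d_\pm$ are continuous almost everywhere.

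Define $\mathbf Qu=d_+\mathbf D_+u+d_-\mathbf D_-u$ on

$$\mathcal D=\{u\in C(\mathbb R):\ u=0\text{ outside }\Omega,\ u\in H^\alpha_{\rm loc}(\Omega),\ \mathbf Qu\in L^2(\Omega)\}.$$

The first three requirements imply $\mathbf D_\pm u\in L^2_{\rm loc}(\Omega)$, so the last one is meaningful. For $\phi\in C_c^\infty(\mathbb R)$ we have $\mathcal G_\pm\phi\to\mathbf D_\pm\phi$ uniformly, and likewise for the transposes. Indeed, the symbols converge pointwise and are bounded by $C(1+\xi^2)$.

Let $\mathcal S=-\frac12(\mathcal G_+^0+\mathcal G_-^0)$. By (2.7), its symbol is comparable to $|\xi|^\alpha$ for $|h\xi|\le\pi$. In the next lemma, (1.3) plays the part that the Cordes condition plays for second order equations; compare [15].

**Lemma 5.1.** *For real $\chi\in C_c^\infty(\Omega)$ and $u\in\ell^2$,*

$$\|\mathcal S(\chi^2u)\|_2\le C_\chi\big(\|\chi^2\mathcal Qu\|_2+\|u\|_2\big).$$

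**Proof.** For real $v\in\ell^2$, put $y=-\mathcal Sv$ and $z=\frac12(\mathcal G_+^0-\mathcal G_-^0)v$. By (2.7), $\langle y,z\rangle=0$ and $\|z\|_2\le\tan\omega\,\|y\|_2$.

Let $F=y+\beta z=\mathcal Q^0v/(d_++d_-)$. Since $\beta_1\le\beta\le\beta_2$, we have pointwise

$$(y+\beta_1z)(y+\beta_2z)=\big(F-(\beta-\beta_1)z\big)\big(F+(\beta_2-\beta)z\big)\le F^2+2|F||z| .$$

Summation gives

$$\min(1,\,1+\beta_1\beta_2\tan^2\omega)\,\|y\|_2^2\le\|F\|_2^2+C\|F\|_2\|y\|_2 .$$

So $\|\mathcal Sv\|_2\le C\|\mathcal Q^0v\|_2$. Since $\alpha>1$, we have $\|\nabla v\|_2\le\varepsilon\|\mathcal Sv\|_2+C_\varepsilon\|v\|_2$. Hence (2.5) yields

$$\|\mathcal Sv\|_2\le C(\|\mathcal Qv\|_2+\|v\|_2).\tag{5.1}$$

To localize, let a prime denote evaluation at $x'$. The commutator $\mathcal Q(\chi^2u)-\chi^2\mathcal Qu$ at $x$ equals

$$2\sum_{x'}\mathcal Q(x,x')(\chi'-\chi)(\chi'u'-\chi u)+2\chi u\,\mathcal Q\chi-\sum_{x'}\mathcal Q(x,x')(\chi'-\chi)^2u' .$$

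The last two terms have norm at most $C_\chi\|u\|_2$. Off the diagonal, $\mathcal Q(x,x')\le C|\mathcal S(x,x')|$. By the Cauchy–Schwarz inequality, the squared norm of the first term is therefore at most $C_\chi\langle\mathcal S(\chi u),\chi u\rangle$. Moreover,

$$
\begin{aligned}
\langle\mathcal S(\chi u),\chi u\rangle&=\langle\mathcal S(\chi^2u),u\rangle+\frac h2\sum_{x\ne x'}|\mathcal S(x,x')|(\chi'-\chi)^2uu'\\
&\le\|\mathcal S(\chi^2u)\|_2\|u\|_2+C_\chi\|u\|_2^2 .
\end{aligned}
$$

Insert these bounds into (5.1) with $v=\chi^2u$, and absorb $\|\mathcal S(\chi^2u)\|_2$ on the left. $\square$

**Lemma 5.2.** *The map $1-\mathbf Q:\mathcal D\to L^2(\Omega)$ is bijective. For $g\in L^2(\Omega)$, the functions $u_h=(I-Q)^{-1}\Pi g$ converge uniformly to $(1-\mathbf Q)^{-1}g$.*

**Proof.** Integrating (3.6) against $e^{-t}$ gives

$$\|(I-Q)^{-1}v\|_\infty\le C\|v\|_2 .\tag{5.2}$$

*Boundary behaviour.* Let $\gamma=(\alpha-1)/2$, $y=x+\frac12+Kh$ and $W=y_+^\gamma$. By (4.2), both $D_\pm^\alpha W$ are negative multiples of $y^{\gamma-\alpha}$ for $y>0$. Also $|W(x+z)-W(x)|\le|z|y^{\gamma-1}$. Lemmas 2.1 and 4.1 give

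$$\mathcal QW\le y^{\gamma-\alpha}\big(-c+C/K+Cy^{\alpha-1}\big)\quad\text{in }\Omega .$$

For a large fixed $K$ and small $h$, it follows that $\mathcal QW\le-c$ on a fixed interval adjacent to the left endpoint. For bounded $g$, the maximum principle gives $|u_h|\le C\|g\|_\infty W$. The right endpoint is treated in the same way. By (5.2) and density, for any $g\in L^2$ the functions $u_h$ are uniformly small near $\partial\Omega$ as $h\to0$.

*Existence.* Lemma 5.1 bounds $\mathcal S(\chi^2u_h)$ in $\ell^2$. It therefore also bounds $\nabla(\chi^2u_h)$ and $\mathcal G_\pm(\chi^2u_h)$. Thus the $u_h$ satisfy a uniform interior Hölder estimate on the lattice. A subsequence converges uniformly to a continuous $u$ that vanishes outside $\Omega$.

By consistency on test functions, $\mathcal S(\chi^2u_h)\to\cos\omega\,(-\Delta)^{\alpha/2}(\chi^2u)$ in distributions. Hence $u\in H^\alpha_{\rm loc}(\Omega)$.

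On compact subsets of the interior of $\{\chi=1\}$ we have $\mathcal G_\pm u_h=\mathcal G_\pm(\chi^2u_h)+O(\|u_h\|_\infty)$. So $\mathcal G_\pm u_h\to\mathbf D_\pm u$ weakly in $L^2_{\rm loc}(\Omega)$. The mesh coefficients converge boundedly in measure. We may therefore pass to the limit and obtain $(1-\mathbf Q)u=g$.

*Uniqueness.* Let $u\in\mathcal D$ satisfy $(1-\mathbf Q)u=0$, and let $\varepsilon>0$. Choose an interval $\Omega'\Subset\Omega$ outside which $|u|\le\varepsilon$. Mollification gives $\phi\in C_c^\infty(\mathbb R)$ with

$$\|\phi-u\|_\infty\le\varepsilon,\qquad\|(1-\mathbf Q)\phi\|_{L^2(\Omega')}\le\varepsilon .$$

Then $v_h=1_{\Omega'}|(1-\mathcal Q)\phi|$ satisfies $\limsup\|v_h\|_2\le\varepsilon$. The maximum principle gives $|\phi|\le2\varepsilon+(I-Q)^{-1}v_h$ on the lattice. By (5.2), $\|u\|_\infty\le C\varepsilon$, so $u=0$. Uniqueness also shows that the whole sequence $u_h$ converges. $\square$

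We use the Trotter–Kato theorem in the following form [16, Theorem III.4.9]. Suppose that a sequence of $C_0$-semigroups is uniformly bounded, and that the resolvents at $1$ converge strongly to an operator with dense range. Then that operator is the resolvent of the generator of a $C_0$-semigroup. The semigroups converge to this one strongly, uniformly on bounded time intervals.

**Theorem 5.1.** *Let $d_\pm$ be measurable and admissible, let (1.3) hold, and choose the mesh coefficients as above. Then $\mathbf Q$ generates a bounded $C_0$-semigroup on $L^2(\Omega)$. For each $u_0\in L^2(\Omega)$, problem (1.1) has a unique mild solution $u\in C([0,T];L^2(\Omega))$. The solutions of (2.1) and (2.2) with $\mathbf u^0\to u_0$ in $L^2$ satisfy*

$$\max_{0\le j\le M}\|\mathbf u^j-u(t_j)\|_{L^2}\to0\qquad\text{as }h,\tau\to0,$$

*with no relation between $h$ and $\tau$.*

**Proof.** The operators $Q\Pi$ generate the semigroups $e^{tQ}\Pi+(I-\Pi)$ on $L^2(\Omega)$. These are uniformly bounded by Theorem 3.1. Their resolvents converge by Lemma 5.2, and $\mathcal D\supset C_c^\infty(\Omega)$ is dense. The Trotter–Kato theorem proves the first assertion and gives $e^{tQ}\Pi\to e^{t\mathbf Q}$ strongly.

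Picard iteration gives a unique continuous solution of

$$u(t)=e^{t\mathbf Q}u_0+\int_0^te^{(t-s)\mathbf Q}F(s)\,ds,\qquad F(s)=f(u(s),\cdot,s).$$

The averaging time in (3.7) has mean $t_j$ and variance $\tau t_j\le\tau T$. By Chebyshev's inequality,

$$\max_{j\le M}\|A^{-j}\Pi g-e^{t_j\mathbf Q}g\|_{L^2}\to0,$$

uniformly for $g$ in compact subsets of $L^2$. In particular this is uniform on $F([0,T])$.

Put $\epsilon_j=\|\mathbf u^j-u(t_j)\|_{L^2}$. The functions $|u(t)|^2$ are uniformly integrable, and $f$ is uniformly continuous on bounded sets. Hence $\|\mathbf f^{\,k}-\Pi F(t_k)\|_2\le L\epsilon_k+o(1)$, uniformly in $k$. The discrete solutions satisfy

$$\mathbf u^j=A^{-j}\mathbf u^0+\tau\sum_{k=1}^jA^{-(j-k+1)}\mathbf f^{\,k'},$$

with $k'=k$ for (2.1) and $k'=k-1$ for (2.2). Compare this with the Riemann sum of the integral above. We obtain $\epsilon_j\le o(1)+CL\tau\sum_{k=0}^j\epsilon_k$, uniformly in $j$. The discrete Gronwall inequality completes the proof. $\square$

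By Corollary 4.1 with $p=2$, condition (1.3) is also necessary for convergence to hold for all admissible coefficients and all $L^2$ data.

## 6. Examples

The following examples are evaluated from the theorems. No numerical experiments are reported.

**Example 1.** The second experiment in [1] has piecewise smooth coefficients with a jump, and $d_+\ge d_-$. After the interval is rescaled, these coefficients are admissible with $[\beta_1,\beta_2]=[0,1]$. The source is $-u(1-u)$, and $0\le u_0\le1$.

For $\tau\le1$, the solution of (2.2) stays in $[0,1]$, because $A^{-1}$ is substochastic. The source may therefore be set to zero outside $[0,1]$, which makes it Lipschitz. Theorem 5.1 then proves that (2.2) converges in $L^2$ for this experiment, for all $\alpha\in(1,2)$ and $\lambda\ge0$.

**Example 2.** Let $\alpha=1.1$. Take $(d_+,d_-)=(2,1)$ for $x<0$ and $(1,2)$ for $x\ge0$. Then

$$\delta=\frac2\pi\arctan\Big(\frac13\tan\frac{9\pi}{20}\Big)\approx0.718 .$$

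All powers of $A^{-1}$ are contractions in the maximum norm. Nevertheless, $\max_{j\le M}\|A^{-j}\|_2\asymp N^{\delta-1/2}$. For $\tau L\le\frac12$, the smallest singular value of $J$ has exact order $\tau h^{\delta-1/2}$.

For $\alpha=3/2$, the pairs $(1,0)$ and $(0,1)$ give the borderline growth $\sqrt{\log N}$.

## 7. Concluding remarks

The stability of (2.1) and (2.2) over a class of rough coefficients is governed by the single angle $\theta_2-\theta_1$. The contrast $d^*/d_*$ and the tempering affect only the constants. The ordering $d_+\ge d_-$ halves the largest possible angle, from $\pi(2-\alpha)$ to $\pi(2-\alpha)/2$. It thus keeps the angle below $\pi/2$, which is the threshold for Euclidean stability and for convergence with arbitrary $L^2$ data.

Some questions remain. Theorem 5.1 gives no rate, and it does not decide convergence for bounded data when (1.3) fails. The proofs also rely on monotonicity and on time-independent coefficients. They do not cover the second order Crank–Nicolson schemes of [3–6].
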